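# The Sample Complexity of Strategic Knowledge Transfer under Partial Observability

Claude

*Autonomous unpublished manuscript*

## Abstract

A principal who experiments on one population of privately informed agents can learn an $\epsilon$-optimal policy for another population from $\tilde O(\kappa/\epsilon^2)$ episodes, where $\kappa$ is the product of an ill-posedness measure and a population shift coefficient. Hu et al. (2025) proved this for observed states and asked whether their approach extends to hidden states. We show that learning remains possible, but no algorithm preserves the rate. When the hidden state is $\alpha$-observable at every step, the minimax sample complexity over long horizons is
$$\epsilon^{-\Theta(1+\alpha^{-2}\log\kappa)}.$$
The exponent exceeds $2$ for every $\kappa>1$, already with two hidden states, two actions and two candidate models. The cause is that agents react to the public observation. If they do not, the rate $\epsilon^{-2}$ returns, and the optimal dependence on $\kappa$ is quadratic.

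## 1 Introduction

Policies for strategic agents are often tested on one population and deployed on another. The private types of the agents confound the experiment, and the change of population alters the dynamics. Hu et al. (2025), building on Yu et al. (2022), treat both difficulties by using the principal's state and action as instrumental variables. In their bound, confounding and population shift each contribute a multiplicative factor in front of $\epsilon^{-2}$.

That result needs an observed state. Yet market conditions, for instance, may be hidden from the principal and the agents alike. Hu et al. close by asking whether their problem can be solved in partially observable Markov decision processes (POMDPs), and whether instruments can be combined with bridge functions for this purpose. There is reason for optimism, since POMDPs with informative observations are learnable at rate $\epsilon^{-2}$ (Jin et al., 2020; Liu et al., 2022). We therefore ask:

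> *Does knowledge transfer still cost only a multiplicative factor when the state is hidden but every observation is informative?*

It does not. An agent who responds to the public observation can cancel exactly the information that this observation carries about the next state. The principal then cannot use recent observations to create variation in his belief. All useful variation must travel from the distant past, and the source population weakens it at every step. This leads to a second question:

> *How far back can the principal be forced to look, and how many samples does this cost?*

Our contributions are as follows.

- **A lower bound.** We construct problems in which the principal must look back $\Omega(\alpha^{-2}\log(1/\epsilon))$ steps and pay a factor $\sqrt\kappa$ for each (Theorem 5.5). In particular, the sample complexity can be exponential in the horizon at constant accuracy, ill-posedness and shift.
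- **An upper bound with an exponent of the same order.** An elimination algorithm never has to look back further, even when the emissions, transitions and source population are unknown (Theorem 5.6 and Corollary 5.7).
- **The role of strategic reaction.** If the source agents' feedback does not depend on the observation, the sample complexity is $\tilde\Theta(\kappa^2/\epsilon^2)$, up to polynomial factors in the other parameters (Theorem 5.8).

### 1.1 Related Work

**Strategic decision making with confounders.** Yu et al. (2022) and Hu et al. (2025) give offline and online upper bounds with observed states. We know of no earlier bound for the partially observable version of their problem.

**Off-policy evaluation in POMDPs.** The closest result is due to Hu and Wager (2023). For a fixed behavior policy in a mixing POMDP, they obtain a minimax exponent determined by mixing time and policy overlap. We borrow their idea of balancing the cost of reweighting a window against the bias from truncating it. Their setting has no observability condition and no exploration. Our lower bound holds although every observation is informative and the learner chooses all experiments, and our upper bound needs no mixing.

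Uehara et al. (2023) and Zhang and Jiang (2024, 2025) obtain guarantees from conditions on how well histories cover the hidden state, such as belief coverage. Xu et al. (2023) add instruments to this approach. Our instances show that coverage of hidden states, the analogue of the condition of Hu et al., is no substitute. Jajoo (2026) and Luo et al. (2026) prove exponential lower bounds for passive data from a history-dependent logger, with the state revealed through several future steps.

**Observable POMDPs.** Observability goes back to Even-Dar et al. (2007). Golowich et al. (2022) show that it makes the filter forget its prior after roughly $\alpha^{-4}\log(1/\epsilon)$ or $\alpha^{-2}\log^2(1/\epsilon)$ steps, and that $\alpha^{-2}$ steps can be necessary. We need a variant with $\alpha^{-2}\log(1/\epsilon)$ steps, and prove it as an auxiliary lemma. Slow forgetting alone does not give our lower bound, which also needs the principal to be unable to move his belief. Our exploration analysis adapts the observable-operator arguments of Jin et al. (2020), Liu et al. (2022, 2023) and Chen et al. (2023).

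**Feedback coding.** Our hard instances renormalize the posterior to the uniform law after every observation. This is the posterior matching idea of Horstein (1963) and Shayevitz and Feder (2011). We implement it with a delete-and-reinsert move of the kind found in down-up Markov chains (Fulman, 2009).

## 2 Preliminaries

The hidden states $\mathcal S$, observations $\mathcal O$, actions $\mathcal A$ and feedback values $\mathcal E$ form finite sets, with $S=|\mathcal S|$ and $A=|\mathcal A|$. An episode has $H$ steps. It then enters a single terminal state, which has a single observation.

The history before step $h$ is $z_h=(o_1,a_1,\dots,o_{h-1},a_{h-1})$. A policy draws $a_h$ given $(z_h,o_h)$. The return is a known function of $z_{H+1}$ with values in $[0,1]$; random rewards can be included in the observations. Throughout, $\|\cdot\|$ is the $\ell_1$ norm and $\mathbf 1_s$ is a coordinate vector.

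## 3 The Partially Observable Strategic Interaction Model

There is a source population $\mathcal P^{\mathrm s}$ and a target population $\mathcal P^{\mathrm t}$. In population $p\in\{\mathrm s,\mathrm t\}$, the episode starts at $s_1\sim\mu^*$, and step $h$ runs as follows.

- A public observation $o_h\sim\mathbb O^*_h(\cdot\mid s_h)$ appears, and the principal chooses $a_h$.
- An agent arrives with an independent private type $t_h\sim\mathcal P^p_h$ and best responds. This produces feedback $e_h\sim F_h(\cdot\mid o_h,a_h,t_h)$, which the principal sees.
- The next state is drawn from a kernel that depends on $(s_h,a_h,e_h,t_h)$ and is shared by the two populations.

Let $F^p_h(\cdot\mid o,a)$ be the feedback law averaged over types. The type confounds the feedback with the next state. As in Hu et al., a structural kernel $P^*_h$ satisfies the conditional moment equation in both populations:
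$$\Pr\nolimits^p(s_{h+1}=\cdot\mid s_h,o_h,a_h)=\sum_e F^p_h(e\mid o_h,a_h)\,P^*_h(\cdot\mid s_h,a_h,e).\tag{3.1}$$
The principal knows $F^{\mathrm t}$ and interacts only with the source.

### 3.1 Planning in the Aggregated Model

A model is a triple $M=(\mu,\mathbb O,P)$. Together with a feedback law $G$, it defines an aggregated POMDP through the matrices
$$T^{M,G}_h(o,a)_{s',s}=\mathbb O_h(o\mid s)\sum_eG_h(e\mid o,a)P_h(s'\mid s,a,e).$$
By (3.1), population $p$ is described by $T^p=T^{M^*,F^p}$.

An *$(\epsilon,\delta)$-learner* uses $K$ adaptively chosen source episodes and outputs, with probability at least $1-\delta$, an $\epsilon$-optimal policy of the aggregated target POMDP. It may use feedback in any way while learning. The benchmark policies do not read past feedback, and Appendix D shows that this restriction is unavoidable.

### 3.2 Notation Guide

For a sequence $z$ of observations and actions over consecutive steps, $T_z$ is the ordered product of the corresponding matrices, and $\pi(z)$ is the product of the action probabilities. Thus $\pi(z_h)T_{z_h}\mu$ is the joint law of $(z_h,s_h)$. For every vector $v$,
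$$\sum_z\pi(z)\|T_zv\|\le\|v\|.\tag{3.2}$$

We write $d^{p,\pi}_h$ for the law of $s_h$ in population $p$. For a pair $\theta=(M,G)$, let $\mathbb P^\pi_\theta$ be the law of $z_{H+1}$, and let $Q^\pi_{\theta,h}$ be the law of $(z_{h+1},e_h)$ with $e_h\sim G_h(\cdot\mid o_h,a_h)$. Set
$$\rho^\pi(\theta,\theta')=\max_{h\le H}\|Q^\pi_{\theta,h}-Q^\pi_{\theta',h}\|.$$
The true pair is $\theta^*=(M^*,F^{\mathrm s})$. The policy $\pi[h]$ follows $\pi$, except that it acts uniformly at step $h$.

## 4 Algorithm and Methodology

The algorithm maintains a set of candidate pairs and tests them where they disagree most. It never conditions a transition on the realized feedback, so confounding does not bias its tests. The tests use Scheffé sets (Devroye and Lugosi, 2001). Appendix C sets the parameters.

> **Algorithm 1 (Elimination and transfer).**
> **Input:** a finite class $\Theta$ of pairs, tolerances $\zeta,\zeta'$, and integers $I,n_0$.
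>
> Set $\Theta_1=\Theta$. For $k=1,\dots,HI$:
>
> 1. Find $\pi^k$ maximizing $\max_{\theta,\theta'\in\Theta_k}\rho^\pi(\theta,\theta')$.
> 2. If the maximum is at most $2\zeta$, take any $(M,G)\in\Theta_k$ and **output** an optimal policy of $(M,F^{\mathrm t})$.
> 3. For each $h$, run $\pi=\pi^k[h]$ for $n_0$ episodes. Discard $\theta$ if, for some $j\le H$ and $\theta',\theta''\in\Theta$, the mass that $Q^\pi_{\theta,j}$ gives to $\{Q^\pi_{\theta',j}>Q^\pi_{\theta'',j}\}$ differs from the empirical frequency by more than $\zeta'/4$. The survivors form $\Theta_{k+1}$.
>
> If the loop ends or no candidate survives, output any policy.

### 4.1 Explanation of Methodology

**Transfer over a window.** The instrument expresses one target step as a signed combination of source steps. The weights have total size at most $\omega\le\sqrt\kappa$, so $m$ steps amplify estimation error by at most $\omega^m$. Observability lets us forget what happened before these steps, at a bias of order $e^{-\Omega(\alpha^2m)}$.

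**Why the window is needed.** Think of the state as a firm's rank among $n$ competitors. The observation is a random set of about half of the ranks, which contains the firm's own. The agent's response removes the competitors outside this set and inserts new ones at random positions.

The observation is $\Omega(n^{-1/2})$-observable. Nevertheless, a uniform belief stays exactly uniform whatever is observed, while an initial bias in the rank persists for about $n$ steps. We hide the unknown part of the model in the last transition, where only this surviving bias can detect it. The target agents preserve the bias, and the source agents shrink it by a constant factor per step.

## 5 Theoretical Results and Analysis

### 5.1 Assumptions

**Assumption 5.1 (Realizability).** The learner has finite classes $\mathcal M\ni M^*$ and $\mathcal Q\ni F^{\mathrm s}$. We set $\Theta=\mathcal M\times\mathcal Q$.

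The class $\mathcal Q$ takes the place of the discriminator class of Hu et al.

**Assumption 5.2 (Observability).** Every emission matrix in $\mathcal M$ satisfies $\|\mathbb O_hv\|\ge\alpha\|v\|$ for all $v\in\mathbb R^S$.

This guarantees a bounded bridge function for every function of the hidden state (Lemma A.2).

**Assumption 5.3 (Ill-posedness).** Let $\mathcal V_h$ be the linear span of the functions $(a,e)\mapsto P_h(s'\mid s,a,e)$, over all $s,s'$ and all models in $\mathcal M$. For every $\nu\in\mathcal V_h$ and every $(o,a)$,
$$\operatorname{Var}_{e\sim F^{\mathrm s}_h(\cdot\mid o,a)}\nu(a,e)\le(\tau-1)\max_{a'}\Big(\mathbb E_{e\sim F^{\mathrm s}_h(\cdot\mid o,a')}\nu(a',e)\Big)^2.$$

With $a'=a$, this is the comparison of a second moment with a squared conditional mean used by Hu et al. Our version is weaker in allowing another action on the right. It is stronger in holding at each observation and on a linear span. Appendix D shows that a condition on differences of candidates alone would not make the problem learnable.

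**Assumption 5.4 (Population shift).** Entrywise, $F^{\mathrm t}_h\le CF^{\mathrm s}_h$ and $d^{\mathrm t,\pi}_h\le Dd^{\mathrm s,\pi}_h$ for all $h$ and $\pi$.

The product $CD$ is the density-ratio analogue of their transfer coefficient. Our bounds are polynomial in $D$, and $D\le4$ in all our lower bounds. The parameters $\tau,C\ge 1$ enter through
$$\omega=1+\sqrt{(\tau-1)(C-1)}.$$
We have $\omega^2\le\tau C$, with equality when $\tau=C$.

### 5.2 Sample Complexity Results

**Theorem 5.5 (Lower bound).** Let $0<\alpha\le1/3$, $\tau,C>1$ and $\delta<1/4$, and let $H>m\ge1$ be integers. In each case below there is a problem satisfying Assumptions 5.1–5.4, with $A=|\mathcal M|=2$, $|\mathcal Q|=1$ and $D=3$, on which every $(\epsilon,\delta)$-learner needs the stated number of episodes.

(a) If $C\ge\min\{\tau,2\}$ and $m\le\frac1{2\alpha}\log\frac1{24\epsilon}$, then with $S=|\mathcal O|=2$,
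$$K\ge\frac{\omega^m}{1152\,\epsilon^2}\log\frac1{4\delta}.$$

(b) If $C\ge\min\{\tau,\frac1{3\alpha^2}\}$ and $m\le\frac1{9\alpha^2}\log\frac1{24\epsilon}$, then with $S=\lfloor\frac1{3\alpha^2}\rfloor$ and $|\mathcal O|=O(S^4)$,
$$K\ge\frac{\omega^m}2\log\frac1{4\delta}.$$

In these problems the learner knows both populations, all emissions, and all transitions except one. If the state were observed, $O(\omega^2\log(1/\delta))$ episodes would identify the model.

For example, take $\tau=C=2$, $\epsilon=1/100$, $\delta=1/10$, $m=H-1$ and $\alpha=1/(3\sqrt m)$. Part (b) gives a problem of size polynomial in $H$ that needs $\Omega(2^H)$ episodes.

**Theorem 5.6 (Upper bound).** Under Assumptions 5.1–5.4, let
$$m=\min\Big\{H-1,\ \Big\lceil\frac{50}{\alpha^2}\log\frac{12AHS^2D}{\alpha\epsilon}\Big\rceil\Big\}.$$
Algorithm 1 is an $(\epsilon,\delta)$-learner with
$$K=\tilde O\Big(\operatorname{poly}(S,A,H,D,1/\alpha)\cdot\frac{\omega^{2m+2}}{\epsilon^2}\log\frac{|\Theta|}\delta\Big).$$

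Here $\tilde O$ hides factors polylogarithmic in the displayed bound. There is no further dependence on the numbers of observations, feedback values or types.

**Corollary 5.7 (The minimax exponent).** Fix $\alpha\le1/3$ and $\tau,C>1$ with $C\ge\min\{\tau,1/(3\alpha^2)\}$. Let $K(\epsilon)$ be the minimax sample complexity at $\delta=1/10$ over problems in which $S,A,H,D$ and $\log|\Theta|$ are at most $\log^2(1/\epsilon)$. As $\epsilon\to0$,
$$\max\Big\{2+\frac{\log\omega}{2\alpha},\ \frac{\log\omega}{9\alpha^2}\Big\}-o(1)\ \le\ \frac{\log K(\epsilon)}{\log(1/\epsilon)}\ \le\ 2+\frac{100\log\omega}{\alpha^2}+o(1).$$
In particular, over problems with $\tau C\le\kappa$, the exponent is $\Theta(1+\alpha^{-2}\log\kappa)$ with absolute constants, and it exceeds $2$ for every $\kappa>1$.

To obtain the corollary, take the largest admissible $m$ and $H=m+1$ in Theorem 5.5, and apply Theorem 5.6. For the last sentence, take $\tau=C=\sqrt\kappa$ in the lower bound.

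If $H$ is instead held fixed as $\epsilon\to0$, the two theorems give $\omega^{\Theta(H)}\epsilon^{-2}$, up to polynomial and logarithmic factors. So the rate $\epsilon^{-2}$ can be kept only at a price exponential in the horizon.

Finally, call the source *non-reactive* if $F^{\mathrm s}_h(\cdot\mid o,a)$ does not depend on $o$.

**Theorem 5.8 (Non-reactive agents).** Under Assumptions 5.1–5.4 with a non-reactive source, Algorithm 1 is an $(\epsilon,\delta)$-learner with
$$K=\tilde O\Big(\operatorname{poly}(S,A,H,D,1/\alpha)\cdot\frac{\omega^4}{\epsilon^2}\log\frac{|\Theta|}\delta\Big).$$
Conversely, let $C\ge2$, $\omega\ge3$ and $\epsilon\le1/36$. There is a non-reactive problem with $S=A=|\mathcal M|=2$, $|\mathcal Q|=1$, $H=3$, $D=4$ and $\alpha=1/2$ that needs $\Omega(\omega^4\epsilon^{-2}\log\frac1{4\delta})$ episodes.

## 6 Discussion and Conclusion

Instruments and bridge functions do make strategic knowledge transfer possible with hidden states. However, the factor $\kappa$ is squared when agents ignore the public observation, and it moves into the exponent of $1/\epsilon$ when they react to it.

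Our results leave some gaps.

- The exponent is determined only up to an absolute constant.
- When $\tau$ and $C$ are prescribed separately, the bounds are matched only for $C\ge\min\{\tau,1/(3\alpha^2)\}$. For $2\le C<\min\{\tau,1/(3\alpha^2)\}$, Theorem 5.5(a) still applies, but the dependence on $\alpha$ is open.
- The upper bounds need finitely many hidden states. Their polynomial factors are not optimized, and Algorithm 1 is not computationally efficient.

## Appendix A. Auxiliary Lemmas

**Lemma A.1 (Two-point bound).** Suppose that no policy is $\epsilon$-optimal in both of two environments. Suppose also that, however an episode is played, its two source laws have $\chi^2$ divergence at most $\eta$. Then an $(\epsilon,\delta)$-learner needs $K\ge\eta^{-1}\log\frac1{4\delta}$.

*Proof.* By $\mathrm{KL}\le\chi^2$ and the chain rule, the two laws $P,Q$ of the whole interaction satisfy $\mathrm{KL}(P\|Q)\le K\eta$. The inequality of Bretagnolle and Huber (1979) states that $P(E^c)+Q(E)\ge\frac12e^{-\mathrm{KL}(P\|Q)}$ for every event $E$. Let $E$ be the event that the output is $\epsilon$-optimal in the first environment. The left side is then at most $2\delta$. ∎

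**Lemma A.2 (Bridge functions).** If $\mathbb O$ satisfies Assumption 5.2, every $V\in\mathbb R^S$ equals $\mathbb O^\top g$ for some $g$ with $\|g\|_\infty\le\|V\|_\infty/\alpha$. Hence $\mathbb O$ has a left inverse $\mathbb O^+$ with entries of size at most $1/\alpha$ and $\ell_1$ operator norm at most $\Lambda:=S/\alpha$.

*Proof.* The functional $\mathbb Ov\mapsto V^\top v$ has norm at most $\|V\|_\infty/\alpha$ on a subspace of $\ell_1$. Extend it by the Hahn–Banach theorem. The choices $V=\mathbf 1_s$ give the rows of $\mathbb O^+$. ∎

**Lemma A.3 (Transfer weights).** Under Assumptions 5.3 and 5.4, there are weights with $\sum_{a'}|w_h(a'\mid o,a)|\le\omega$ such that, for all $M\in\mathcal M$ simultaneously,
$$T_h^{M,F^{\mathrm t}}(o,a)=\sum_{a'}w_h(a'\mid o,a)\,T_h^{M,F^{\mathrm s}}(o,a').$$

*Proof.* Fix $(h,o,a)$. The $\chi^2$ divergence of the target feedback law from the source feedback law is at most $C-1$. For $\nu\in\mathcal V_h$, Cauchy–Schwarz gives
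$$|\mathbb E^{\mathrm t}[\nu\mid o,a]|\le|\mathbb E^{\mathrm s}[\nu\mid o,a]|+\sqrt{(C-1)\operatorname{Var}^{\mathrm s}(\nu\mid o,a)}\le\omega\max_{a'}|\mathbb E^{\mathrm s}[\nu\mid o,a']|.$$
Thus $\mathbb E^{\mathrm t}[\nu\mid o,a]$ is a well-defined linear functional of the vector $(\mathbb E^{\mathrm s}[\nu\mid o,a'])_{a'}$. It has norm at most $\omega$ on a subspace of $\ell_\infty^A$. A Hahn–Banach extension gives the weights. Apply them to $\nu=P_h(s'\mid s,\cdot,\cdot)$ and multiply by $\mathbb O_h(o\mid s)$. ∎

**Lemma A.4 (Forgetting).** Let $T$ come from a model satisfying Assumption 5.2, and put $\varrho=\sqrt{1-\alpha^2/25}\le e^{-\alpha^2/50}$. Let $\pi$ be a policy on a window of $m$ steps, let $q$ be a distribution, and let $0\le v\le q$. There are $c_z\in[0,1]$ with
$$\sum_z\pi(z)\|T_zv-c_zT_zq\|\le\varrho^m.$$

*Proof.* Write $[x]_y=\min_{c\in\mathbb R}\|x-cy\|$. This is a seminorm in $x$ that vanishes at $y$. We claim that for all nonnegative vectors $p,q$,
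$$\Phi(p,q):=\sum_z\pi(z)\sqrt{\|T_zq\|\,[T_zp]_{T_zq}}\ \le\ \varrho^m\sqrt{\|p\|\,\|q\|}.\tag{A.1}$$

We use induction on $m$, over all windows and policies at once. The case $m=0$ is immediate. For $m\ge1$, homogeneity lets us assume that $p$ and $q$ are distributions. Let $\Delta=\frac12\|p-q\|$.

Split off the first step, whose emission is $\mathbb O$, and use $\|T(o,a)p\|=(\mathbb Op)(o)$. The induction hypothesis gives
$$\Phi(p,q)\le\varrho^{m-1}\sum_o\sqrt{(\mathbb Op)(o)\,(\mathbb Oq)(o)}\le\varrho^{m-1}\sqrt{1-\alpha^2\Delta^2}.\tag{A.2}$$
The second inequality uses observability and the standard bound $\sum\sqrt{PQ}\le\sqrt{1-\mathrm{TV}(P,Q)^2}$.

If $\Delta\ge1/5$, this proves (A.1). Otherwise write $p=q+\Delta p^+-\Delta p^-$ with distributions $p^\pm$. The seminorm property, together with (A.2) for the pairs $(p^\pm,q)$, gives
$$\Phi(p,q)\le\sqrt\Delta\,\big(\Phi(p^+,q)+\Phi(p^-,q)\big)\le\sqrt{4/5}\,\varrho^{m-1}\le\varrho^m.$$
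This completes the induction.

Finally, $0\le T_zv\le T_zq$. So the minimum defining $[T_zv]_{T_zq}$ is attained in $[0,1]$, and it is at most $\|T_zq\|$. The sum in the lemma is therefore at most $\Phi(v,q)\le\varrho^m$. ∎

The next lemma is a form of the usual elliptical potential argument.

**Lemma A.5.** Let $N_1,\dots,N_I$ be seminorms on $\mathbb R^S$ with $N_k\le B\|\cdot\|$, and let $b_1,\dots,b_I$ be random probability vectors. Suppose that $\mathbb EN_k(b_k)\ge\eta$ for all $k$, and $\mathbb EN_k(b_j)\le\eta/(S\sqrt I)$ for all $j<k$. Then
$$2^I\le(1+I^2S^3B^2/\eta^2)^S.\tag{A.3}$$

*Proof.* Auerbach's lemma, applied to the quotient by the kernel of $N_k$, gives at most $S$ linear functionals, each bounded in absolute value by $N_k$, whose absolute values sum to at least $N_k$. One of them, $f_k$, satisfies $\mathbb E|f_k^\top b_k|\ge\eta/S$.

Put $x_k=\mathbb E[\operatorname{sign}(f_k^\top b_k)b_k]$ and $\eta'=\eta/(S\sqrt I)$. Then $\|x_k\|_2\le1$, $\|f_k\|_2^2\le SB^2$ and $f_k^\top x_k\ge\eta/S$. Also $|f_k^\top x_j|\le\eta'$ for $j<k$.

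Let $V_k=\lambda_0\,\mathrm{Id}+\sum_{j<k}x_jx_j^\top$ with $\lambda_0=\eta'^2/(SB^2)$. Then $f_k^\top V_kf_k\le I\eta'^2=\eta^2/S^2$, so Cauchy–Schwarz gives $x_k^\top V_k^{-1}x_k\ge1$. The determinant at least doubles at each step. Hence $2^I\lambda_0^S\le\det V_{I+1}\le(\lambda_0+I)^S$. ∎

## Appendix B. Proofs of the Lower Bounds

### B.1 The Agents

Let $\mathcal A=\{0,1\}$, and put
$$\gamma=\frac2{\omega+1},\qquad y_0=\frac{\gamma C-1}{C-1}.$$
Note that $\gamma^{-2}\ge\omega$.

A type is a pair $(Y,Y')\in\{1,y_0\}^2$. In the target it is $(1,1)$. In the source the two coordinates are independent, and each equals $1$ with probability $1/C$. Therefore
$$\mathbb E^{\mathrm s}Y=\gamma,\qquad\operatorname{Var}^{\mathrm s}Y=\frac{(1-\gamma)^2}{C-1}=\frac{(\tau-1)\gamma^2}4.$$

The feedback is $e=(o,y)$ with $y=aY$. It is the best response of an agent whose utility is the indicator of this report. Our structural kernels will be affine in $y$ and otherwise independent of $a$. The actual next state is drawn from the structural kernel evaluated at $(o,aY')$. This construction has four properties.

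1. Equation (3.1) holds, because $Y$ and $Y'$ have the same law in each population. Also $F^{\mathrm t}\le CF^{\mathrm s}$.
2. Assumption 5.3 holds. At a fixed $o$, each $\nu\in\mathcal V_h$ has the form $c+c'y$. Its variance is at most $(\tau-1)(c'\gamma/2)^2$, and $\max\{|c|,|c+c'\gamma|\}\ge|c'|\gamma/2$.
3. In the source, $Y$ does not enter the transition and is independent of $Y'$. The learner can simulate the feedback with internal randomness, so in Lemma A.1 it suffices to consider observations and actions.
4. If $C\ge\min\{\tau,n\}$ for an integer $n\ge2$, then $-1/(n-1)\le y_0\le1$. Indeed, $y_0\ge-1/(C-1)$ always. If $\tau\le C$, then $\omega\le C$, so $\gamma\ge1/C$ and $y_0\ge0$.

### B.2 A Reduction to Masking Chains

On the state space $\{1,\dots,n\}$, let $u$ be the uniform distribution and let $\mathsf R$ be the reflection $s\mapsto n+1-s$. Define
$$\phi(s)=\frac{2s-n-1}{n-1}\in[-1,1].$$
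This function is odd under $\mathsf R$, and $\mathbb E_u\phi^2=\frac{n+1}{3(n-1)}>\frac13$.

Take an $\alpha$-observable emission $\mathbb O$ and column-stochastic matrices $\Gamma_o$. Put $W_o=\Gamma_o\operatorname{diag}(\mathbb O(o\mid\cdot))$ and $q=\mathbb Ou$. We call this a *masking chain with rate $\lambda>0$* if
$$W_ou=q(o)u\ \text{ for every }o,\qquad\quad\phi^\top\sum_oW_o=\lambda\phi^\top.\tag{B.1}$$
The first identity says that a uniform belief never moves. The second says that a bias in the mean decays at rate $\lambda$. For a history $z$, write $W_z$ and $q(z)$ for the products along its observations.

**Lemma B.1.** Take a masking chain with $\lambda^m\ge24\epsilon$, and let $C\ge\min\{\tau,n\}$. Put $\beta=12\epsilon\lambda^{-m}\le\frac12$ and $\mu(s)=(1+\beta\phi(s))/n$. Suppose that, entrywise for all $z$ of length $m$,
$$|(\mathrm{Id}-\mathsf R)W_z\mu|\le b\,q(z)u.\tag{B.2}$$
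Then there is a problem satisfying Assumptions 5.1–5.4, with $A=|\mathcal M|=2$, $|\mathcal Q|=1$ and $D=3$, that needs
$$K\ge\frac{\omega^m}{2b^2}\log\frac1{4\delta}.$$
Moreover, (B.2) always holds with $b=1$.

*Proof.* **The two models.** Both start from $\mu$ and use the emission $\mathbb O$ at steps $h\le m$. At these steps, $M_+$ has the kernel
$$P_h(\cdot\mid s,a,(o,y))=y\,\Gamma_o\mathbf 1_s+(1-y)u.$$
This is a distribution because $-1/(n-1)\le y\le1$. The model $M_-$ differs only in using $\mathsf R\Gamma_o$ at step $m$. From step $m+1$ to step $H$, the state is frozen and observed. The return is $(1+\phi(o_{m+1}))/2$.

**Coverage.** For $h\le m$, the aggregated matrices of $M_+$ are
$$T_h(o,a)=g\,W_o+(1-g)\,u\,\mathbb O(o\mid\cdot)^\top,\tag{B.3}$$
where $g=a$ in the target and $g=\gamma a$ in the source. Those of $M_-$ are the same, except for a left factor $\mathsf R$ at step $m$.

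All these matrices, like $W_o$, are nonnegative and map $u$ to $q(o)u$. Since $u/2\le\mu\le3u/2$, we obtain
$$\tfrac12q(z)u\le T_z\mu\le\tfrac32q(z)u\tag{B.4}$$
in both models and both populations. This gives $D=3$. The same bounds hold for $W_z\mu$, which gives (B.2) with $b=1$.

**No common good policy.** Reflection of the final state shows that the target values satisfy $V^\pi_++V^\pi_-=1$ for every $\pi$. By (B.1), always playing $1$ earns
$$\tfrac12+\tfrac12\lambda^m\beta\,\mathbb E_u\phi^2>\tfrac12+2\epsilon$$
in $M_+$. Always playing $0$ earns $1/2$ in $M_-$. The two optimal values sum to more than $1+2\epsilon$, so no policy is $\epsilon$-optimal for both.

**Indistinguishability.** Work in the source, and let $z$ have length $m$. By (B.3) and induction, the vector $T_z\mu$ of $M_+$ equals $\gamma^m(\prod_ha_h)W_z\mu$ plus a multiple of $u$. Since $\mathsf Ru=u$, the two joint laws of $(z,s_{m+1})$ differ by
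$$\pi(z)(\mathrm{Id}-\mathsf R)T_z\mu=\pi(z)\,\gamma^m\Big(\prod_{h\le m}a_h\Big)(\mathrm{Id}-\mathsf R)W_z\mu.$$
By (B.2) and (B.4), their $\chi^2$ divergence is at most
$$2b^2\gamma^{2m}\sum_z\pi(z)q(z)=2b^2\gamma^{2m}\le2b^2\omega^{-m}.$$
Lemma A.1 finishes the proof. ∎

If the state were observed, the learner could play $0$ before step $m$ and $1$ at step $m$. The statistic $\phi(s_m)\phi(s_{m+1})$ would then have source mean $\pm\gamma\lambda\,\mathbb E_u\phi^2$ in $M_\pm$. Both chains below have $\lambda\ge1/2$, so $O(\omega^2\log(1/\delta))$ episodes would identify the model.

### B.3 Proof of Theorem 5.5(a)

Take $n=2$ and identify each state with $\phi(s)\in\{\pm1\}$. For $o\in\{\pm1\}$, let $\mathbb O(o\mid s)=(1+\alpha os)/2$. Then $q(o)=1/2$, and
$$\|\mathbb Ov\|=\max\{|v_++v_-|,\ \alpha|v_+-v_-|\}\ge\alpha\|v\|.$$

Let $\Gamma_o$ send $s$ to a random sign with mean $(s-\alpha o)/(1+\alpha)$. Then
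$$\phi^\top W_o\mathbf 1_s=\frac{(1+\alpha os)(s-\alpha o)}{2(1+\alpha)}=\frac{1-\alpha}2\,s.$$
Thus $\phi^\top W_o=\lambda q(o)\phi^\top$ with $\lambda=1-\alpha\ge e^{-2\alpha}$. On two states this implies both identities in (B.1).

It also gives $\phi^\top W_z\mu=\beta\lambda^mq(z)=12\epsilon\,q(z)$. The entries of $(\mathrm{Id}-\mathsf R)v$ are $\pm\phi^\top v$, so (B.2) holds with $b=24\epsilon$. The condition on $m$ gives $\lambda^m\ge24\epsilon$, and Lemma B.1 applies. ∎

### B.4 Proof of Theorem 5.5(b)

Let $n=\lfloor1/(3\alpha^2)\rfloor\ge3$. Observations are subsets $J$ of the state space. For a law $\psi$ on subsets that includes each state with probability $1/2$, define
$$\mathbb O(J\mid s)=2\psi(J)\,\mathbb 1\{s\in J\}.$$

Suppose that $|J|=k$ and $s$ is the $r$-th smallest element of $J$. The kernel $\Gamma_J$ draws a uniformly random $k$-subset of the states and moves to its $r$-th smallest element. For $s\notin J$, it moves to $u$.

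**The uniform belief is preserved.** If $s\sim u$, then given $J$ the rank $r$ is uniform on $\{1,\dots,k\}$. The next state is a uniform element of a uniform $k$-subset, so it has law $u$. This is the first identity in (B.1), for any $\psi$.

**The bias decays slowly.** First let $\psi$ be uniform on all subsets. The $r$-th smallest element of a uniform $k$-subset has mean $r(n+1)/(k+1)$. Hence the next state $s'$ satisfies
$$\mathbb E[2s'-n-1\mid r,k]=\frac{n+1}{k+1}\,(2r-k-1).$$
The quantity $2r-k-1$ is the number of elements of $J$ below $s$ minus the number above $s$. Given $s$ and $k$, the other elements of $J$ form a uniform $(k-1)$-subset of the remaining states. So this quantity has conditional mean $\frac{k-1}{n-1}(2s-n-1)$.

Moreover, $k-1\sim\mathrm{Bin}(n-1,\frac12)$ for every $s$. The second identity in (B.1) therefore holds with
$$\lambda=\frac{n+1}{n-1}\,\mathbb E\frac{k-1}{k+1}=\frac{n+1}2\,\mathbb E\frac1{X+3},\qquad X\sim\mathrm{Bin}(n-2,\tfrac12).$$
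Jensen's inequality and $n+1>1/(3\alpha^2)$ give
$$\lambda\ge\frac{n+1}{n+4}\ge e^{-3/(n+1)}\ge e^{-9\alpha^2}.$$

**Reducing the observation space.** Let $\sigma_s=2\cdot\mathbb 1\{s\in J\}-1$. The second identity in (B.1) consists of $n$ linear constraints on $\psi$. The moments of $(\sigma_s)$ of order at most four are also linear in $\psi$. By Carathéodory's theorem, we may replace the uniform law by one supported on $O(n^4)$ subsets while preserving all these quantities.

**Observability.** For $v\in\mathbb R^n$, let $Z=\sum_s(1+\sigma_s)v_s$ with $J\sim\psi$. Then $\|\mathbb Ov\|=\mathbb E|Z|$. The first four moments are those of independent signs, so $\mathbb EZ^2\ge\|v\|_2^2$ and $\mathbb EZ^4\le3(\mathbb EZ^2)^2$. For $v\ne0$, Hölder's inequality gives
$$\mathbb E|Z|\ge\frac{(\mathbb EZ^2)^{3/2}}{(\mathbb EZ^4)^{1/2}}\ge\frac{\|v\|_2}{\sqrt3}\ge\frac{\|v\|}{\sqrt{3n}}\ge\alpha\|v\|.$$

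We have a masking chain, and the condition on $m$ gives $\lambda^m\ge24\epsilon$. Apply Lemma B.1 with $b=1$. ∎

### B.5 Proof of the Lower Bound in Theorem 5.8

Use the agents of Section B.1 with feedback $y$ alone, so that they are non-reactive. Here $|y|\le1$ and $\gamma\le1/2$.

States and observations are signs. Let $s_1=o_1=1$ and $o_3=s_3$, with identity emissions at steps $1$ and $3$. For $h=1,2$, the structural kernel gives $s_{h+1}$ the mean $ycs_h$. The middle observation satisfies $\mathbb E[o_2\mid s_2]=s_2/(2c)$. The two models have $c>0$ and
$$c^2=\tfrac34\pm9\epsilon\in[\tfrac12,1].$$
Both are $\frac12$-observable. At steps $2$ and $3$, each state has source probability at least $(1-\gamma)/2\ge1/4$, so $D=4$ is valid.

Let $g_h=a_h$ in the target and $g_h=\gamma a_h$ in the source. Summing over $s_2$ shows that a history has probability
$$\pi(z)\cdot\tfrac14\Big(1+\tfrac12g_1o_2+\tfrac12g_2o_2o_3+g_1g_2c^2o_3\Big).\tag{B.5}$$

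Take the return $\frac14(1+o_3)+\frac18(1-a_1)$. By (B.5), the largest target mean of $o_3$ is $c^2$ after $a_1=1$ and $1/4$ after $a_1=0$. The corresponding values are $\frac7{16}\pm\frac94\epsilon$ and $\frac7{16}$. Every policy takes the wrong first action with probability at least $1/2$ in one of the models, and there it loses more than $\epsilon$.

In the source, the factor multiplying $\pi(z)$ in (B.5) is at least $\frac14(1-\gamma-\gamma^2)\ge\frac1{16}$. It differs between the models by at most $\frac92\gamma^2\epsilon$. Summing over the four values of $(o_2,o_3)$ gives $\chi^2\le1296\gamma^4\epsilon^2$. Since $\gamma\le2/\omega$, Lemma A.1 proves the claim. ∎

## Appendix C. Proofs of the Upper Bounds

For a seminorm $N$ on $\mathbb R^S$, define
$$\langle N\rangle^{p,\pi}_h=\sum_{z_h}\pi(z_h)N(T^p_{z_h}\mu^*),\qquad\langle N\rangle^p_h=\max_\pi\langle N\rangle^{p,\pi}_h.$$
The first quantity is the expectation of $N$ at the true belief about $s_h$ given $z_h$. We first transfer such expectations between populations, and then express model error in this form.

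### C.1 Changing the Population

**Lemma C.1.** Let $N\le B\|\cdot\|$ be a seminorm. For all $h\le H$ and $m\ge0$,
$$\langle N\rangle^{\mathrm t}_h\le SD\Big(\omega^m\langle N\rangle^{\mathrm s}_h+B\varrho^m\,\mathbb 1\{m<h-1\}\Big).$$
If the source is non-reactive, then $\langle N\rangle^{\mathrm t}_h\le SD\omega\alpha^{-1}\langle N\rangle^{\mathrm s}_h$.

*Proof.* Define seminorms backwards by $N^p_h=N$ and
$$N^p_j(v)=\sum_o\max_aN^p_{j+1}\big(T^p_j(o,a)v\big).$$
By dynamic programming, $N^p_j(v)$ is the maximum of $\sum_z\pi(z)N(T^p_zv)$ over policies on steps $j,\dots,h-1$. In particular, $\langle N\rangle^p_h=N^p_1(\mu^*)$.

Lemma A.3 and backward induction give
$$N^{\mathrm t}_j\le\omega^{h-j}N^{\mathrm s}_j.\tag{C.1}$$
Taking $j=1$ proves the first claim when $m\ge h-1$.

Now fix a policy $\pi$ and a step $l\le h$, and let $d=d^{\mathrm s,\pi}_l$. The triangle inequality gives
$$N^{\mathrm s}_l(d)\le\sum_{z_l}\pi(z_l)N^{\mathrm s}_l(T^{\mathrm s}_{z_l}\mu^*)\le\langle N\rangle^{\mathrm s}_h.\tag{C.2}$$
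Expanding in coordinates and using Assumption 5.4 gives
$$\langle N\rangle^{\mathrm t,\pi}_h\le\sum_{z_l}\pi(z_l)N^{\mathrm t}_l(T^{\mathrm t}_{z_l}\mu^*)\le\sum_sd^{\mathrm t,\pi}_l(s)N^{\mathrm t}_l(\mathbf 1_s)\le D\sum_sN^{\mathrm t}_l\big(d(s)\mathbf 1_s\big).\tag{C.3}$$

Take $l=h-m$. The vector $v=d(s)\mathbf 1_s$ satisfies $0\le v\le d$. Apply Lemma A.4 to a policy attaining $N^{\mathrm t}_l(v)$. Since $c_z\in[0,1]$, (C.1) and (C.2) yield
$$N^{\mathrm t}_l(v)\le N^{\mathrm t}_l(d)+B\varrho^m\le\omega^m\langle N\rangle^{\mathrm s}_h+B\varrho^m.$$
Together with (C.3), this proves the first claim.

The non-reactive claim is trivial for $h=1$. Otherwise take $l=h-1$. We can write $T^{\mathrm s}_l(o,a)=\bar P(a)\operatorname{diag}(\mathbb O^*_l(o\mid\cdot))$, where $\bar P(a)$ does not depend on $o$. Let $g_s$ be the bridge function of $\mathbf 1_s$ from Lemma A.2. Then
$$\bar P(a)\,d(s)\mathbf 1_s=\sum_og_s(o)\,T^{\mathrm s}_l(o,a)d.$$
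It follows that
$$N^{\mathrm s}_l\big(d(s)\mathbf 1_s\big)=\max_aN\big(\bar P(a)\,d(s)\mathbf 1_s\big)\le\alpha^{-1}N^{\mathrm s}_l(d).$$
Combine this with (C.1)–(C.3). ∎

### C.2 Model Error as a Seminorm

Put $B=6A\Lambda$ and $c_0=11AH\Lambda$.

**Lemma C.2.** For each $\theta=(M,G)\in\Theta$ and $h\le H$, there are seminorms $N_{\theta,h}$ and $N'_{\theta,h}$, both at most $B\|\cdot\|$, with $N'_{\theta,h}\le\omega N_{\theta,h}$, such that for every policy $\pi$:

1. $\rho^\pi(\theta,\theta^*)\le2H\sum_h\langle N_{\theta,h}\rangle^{\mathrm s,\pi}_h$.
2. $\langle N_{\theta,h}\rangle^{\mathrm s,\pi}_h\le c_0\,\rho^{\pi[h]}(\theta,\theta^*)$.
3. $\|\mathbb P^\pi_{M,F^{\mathrm t}}-\mathbb P^\pi_{M^*,F^{\mathrm t}}\|\le\sum_h\langle N'_{\theta,h}\rangle^{\mathrm t,\pi}_h$.

*Proof.* **Definitions.** Let $\mathbb O^+_h$ be the left inverse of the emission of $M$ from Lemma A.2. Put $L_h=\mathbb O^+_h\mathbb O^*_h$, so that $L_{H+1}=1$. Define
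$$\Delta^p_h(o,a)=T_h^{M,F^p}(o,a)L_h-L_{h+1}T^p_h(o,a),$$
$$f_h(o,a)=\|G_h(\cdot\mid o,a)-F^{\mathrm s}_h(\cdot\mid o,a)\|\in[0,2].$$
Let $\iota_1(v)=|\sum_sv_s|\cdot\|\mu-L_1\mu^*\|$, and let $\iota_h=0$ for $h>1$. Set
$$N_{\theta,h}(v)=\iota_h(v)+\sum_{o,a}\Big(\|\Delta^{\mathrm s}_h(o,a)v\|+f_h(o,a)\,|(\mathbb O^*_hv)(o)|\Big),$$
$$N'_{\theta,h}(v)=\iota_h(v)+\sum_o\max_a\|\Delta^{\mathrm t}_h(o,a)v\|.$$
By (3.2), both are at most $(1+\Lambda+2A\Lambda+2A)\|v\|\le B\|v\|$. Lemma A.3 gives $\Delta^{\mathrm t}_h(o,a)=\sum_{a'}w_h(a'\mid o,a)\Delta^{\mathrm s}_h(o,a')$, so $N'_{\theta,h}\le\omega N_{\theta,h}$.

**Telescoping.** Fix $p$ and $\pi$, and let $v(z_h)=T^{M,F^p}_{z_h}\mu-L_hT^p_{z_h}\mu^*$. Then
$$v(z_h,o,a)=T^{M,F^p}_h(o,a)\,v(z_h)+\Delta^p_h(o,a)\,T^p_{z_h}\mu^*.$$
Define
$$X_h=\sum_{z_h}\pi(z_h)\|v(z_h)\|,\qquad E_h=\sum_{z_{h+1}}\pi(z_{h+1})\|\Delta^p_h(o_h,a_h)T^p_{z_h}\mu^*\|.$$
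By (3.2), $|X_{h+1}-E_h|\le X_h$. At the terminal step,
$$X:=X_{H+1}=\|\mathbb P^\pi_{M,F^p}-\mathbb P^\pi_{M^*,F^p}\|.$$
Also $v(z_h)=\mathbb O^+_h\big(\mathbb O_hT^{M,F^p}_{z_h}\mu-\mathbb O^*_hT^p_{z_h}\mu^*\big)$. Thus $X_h$ is at most $\Lambda$ times the distance between the two laws of $(z_h,o_h)$, and so $X_h\le\Lambda X$. We conclude that
$$X\le X_1+\sum_hE_h,\qquad X_1\le\Lambda X,\qquad E_h\le2\Lambda X.\tag{C.4}$$
For $p=\mathrm t$, the first inequality proves item 3.

**The unknown feedback law.** From now on take $p=\mathrm s$, and let $\bar f_h=\mathbb E^\pi_{\theta^*}f_h(o_h,a_h)$. Given $(s_h,o_h,a_h)$, the next-state laws of $(M,G)$ and $(M,F^{\mathrm s})$ differ by at most $f_h(o_h,a_h)$. Replacing one transition at a time gives
$$\|\mathbb P^\pi_{M,G}-\mathbb P^\pi_{M,F^{\mathrm s}}\|\le\sum_h\mathbb Ef_h(o_h,a_h),\tag{C.5}$$
where the expectation may be taken under either of these two laws.

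For item 1, use $\mathbb P^\pi_{M,F^{\mathrm s}}$. Since $f_h\in[0,2]$, its expectation under this law is at most $\bar f_h+X$. Therefore
$$\rho^\pi(\theta,\theta^*)\le\|\mathbb P^\pi_\theta-\mathbb P^\pi_{\theta^*}\|+\max_h\bar f_h\le(H+1)X+2\sum_h\bar f_h.$$
By (C.4), $X+\sum_h\bar f_h\le\sum_h\langle N_{\theta,h}\rangle^{\mathrm s,\pi}_h$. This proves item 1.

For item 2, the left side does not depend on the action rule at step $h$, so we may assume $\pi=\pi[h]$. Write $\rho=\rho^\pi(\theta,\theta^*)$. For each $j$, the two laws of $(z_{j+1},e_j)$ are within $\rho$, and so are their marginals on $z_{j+1}$. By the triangle inequality, $f_j$ has expectation at most $2\rho$ under both $\theta$ and $\theta^*$.

Using (C.5) under $\theta$ now gives $X\le\rho+2H\rho\le3H\rho$. Since the action at step $h$ is uniform, (C.4) yields
$$\langle N_{\theta,h}\rangle^{\mathrm s,\pi}_h\le X_1+A(E_h+\bar f_h)\le A(9H\Lambda+2)\rho\le c_0\rho.\qquad∎$$

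### C.3 Learning the Source

Given $\zeta\in(0,1)$, put $\eta=\zeta/(2H^2)$. Let $I$ be the least positive integer that violates (A.3), so that $I=O(S\log(SB/\eta))$. Set
$$\zeta'=\frac\eta{c_0S\sqrt I},\qquad n_0=\Big\lceil\frac8{\zeta'^2}\log\frac{2H^3I|\Theta|^2}\delta\Big\rceil.$$

**Lemma C.3.** Algorithm 1 uses at most
$$H^2In_0=\tilde O\big(H^8S^6A^2\alpha^{-2}\zeta^{-2}\log(|\Theta|/\delta)\big)$$
episodes. With probability at least $1-\delta$, it stops in line 2 at a pair $\hat\theta$ satisfying $\langle N_{\hat\theta,h}\rangle^{\mathrm s}_h\le2c_0\zeta$ for every $h$.

*Proof.* There are at most $H^3I|\Theta|^2$ empirical frequencies. Each is computed from episodes that are independent given the earlier rounds. By Hoeffding's inequality, all of them are within $\zeta'/4$ of their means with probability at least $1-\delta$. We work on this event, on which $\theta^*$ always survives.

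If $\theta$ survives round $j$, then the Scheffé sets of the pair $(\theta,\theta^*)$ show that $\rho^{\pi^j[h]}(\theta,\theta^*)\le\zeta'$ for all $h$. By item 2 of Lemma C.2,
$$\langle N_{\theta,h}\rangle^{\mathrm s,\pi^j}_h\le\frac\eta{S\sqrt I}.\tag{C.6}$$

If round $k$ does not stop, the triangle inequality gives $\theta^k\in\Theta_k$ with $\rho^{\pi^k}(\theta^k,\theta^*)>\zeta$. By item 1, some step $h$ has $\langle N_{\theta^k,h}\rangle^{\mathrm s,\pi^k}_h>\eta$.

If none of the $HI$ rounds stops, the same $h$ occurs in $I$ of them. Apply Lemma A.5 to these rounds, with $b_k$ the source belief at step $h$ under $\pi^k$. Its remaining hypothesis is (C.6), and its conclusion contradicts the choice of $I$.

So the algorithm stops. At that time $\rho^\pi(\hat\theta,\theta^*)\le2\zeta$ for every $\pi$, and item 2 gives the claim. ∎

### C.4 Proofs of Theorem 5.6 and the Upper Bound in Theorem 5.8

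Let $\hat\theta=(\hat M,\hat G)$ be the pair from Lemma C.3. Returns lie in $[0,1]$, so the value of any policy differs between $\hat M$ and $M^*$ by at most half the $\ell_1$ distance of their target laws. By item 3 of Lemma C.2, the suboptimality of the output is at most
$$\max_\pi\|\mathbb P^\pi_{\hat M,F^{\mathrm t}}-\mathbb P^\pi_{M^*,F^{\mathrm t}}\|\le\sum_h\langle N'_{\hat\theta,h}\rangle^{\mathrm t}_h.$$
Moreover, $\langle N'_{\hat\theta,h}\rangle^{\mathrm s}_h\le2c_0\omega\zeta$.

For Theorem 5.6, Lemma C.1 bounds this sum by
$$HSD\Big(2c_0\omega^{m+1}\zeta+Be^{-\alpha^2m/50}\,\mathbb 1\{m<H-1\}\Big).$$
The choice of $m$ makes the second contribution at most $\epsilon/2$. The choice $\zeta=\epsilon/(4c_0HSD\omega^{m+1})$ makes the first equal to $\epsilon/2$. By Lemma C.3, the number of episodes is
$$\tilde O\big(H^{12}S^{10}A^4D^2\alpha^{-4}\,\omega^{2m+2}\epsilon^{-2}\log(|\Theta|/\delta)\big).$$

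For a non-reactive source, Lemma C.1 instead gives the bound $2c_0HSD\omega^2\zeta/\alpha$. Taking $\zeta=\alpha\epsilon/(2c_0HSD\omega^2)$ proves the upper bound in Theorem 5.8. ∎

## Appendix D. The Necessity of Two Modeling Choices

**The benchmark cannot read past feedback.** Let $H=3$ and let the first state be fixed. The first agent has type $(Y,Y')\in\{\pm1\}^2$. It is uniform in the source and uniform on the diagonal in the target. Let $e_1=Y$ and $s_2=\vartheta Y'$, where the sign $\vartheta$ is unknown. Let $o_2$ equal $s_2$ with probability $3/4$, and let $o_3=s_3=s_2$. Actions are signs, and the return is $\mathbb 1\{a_2=o_3\}$.

With $P^*_1$ uniform, (3.1) and Assumptions 5.1–5.4 hold with $\tau=C=D=1$ and $\alpha=1/2$. The source data have the same law for both signs. In the target, the rule $a_2=\vartheta e_1$ earns $1$. Averaged over $\vartheta$, however, $e_1$ is independent of $(s_2,o_2)$, so any fixed rule earns at most $3/4$. No amount of data suffices to compete with this benchmark when $\epsilon<1/4$ and $\delta<1/2$.

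**Ill-posedness cannot be measured only on differences of candidates.** Take the problem of Theorem 5.5(a) with $C=2$ and $m\ge2$. At step $1$ only, replace $y_0$ by $-1$, so that $Y$ has source mean zero there. Assumptions 5.1, 5.2 and 5.4 continue to hold, and the target is unchanged.

The two candidates differ only at step $m$, where their difference is a multiple of $y$. Its second moment is at most $\mathbb E^{\mathrm s}Y^2/\gamma^2\le\tau$ times its squared conditional mean. A measure built from differences of candidates, as in Hu et al., is therefore still at most $\tau$.

But (B.3) now has $g=0$ at step $1$ of the source. The belief is uniform from then on, and the two models generate identical source laws. Thus transfer can be impossible when that measure is bounded.
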